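\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\wres}{w_{\mathrm{res}}}
\newcommand{\wedg}{w_{\mathrm{edge}}}
\newcommand{\wpl}{w_{\mathrm{plain}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Minimal Width in Besov Norms of Kolmogorov--Arnold Networks with and without Residual Connections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kolmogorov--Arnold networks with residual connections (Res-KANs) are known to approximate Besov functions in Besov norms, at a width that grows with the accuracy. We ask how far the width can be lowered when depth and spline complexity are unrestricted. Let $0<\alpha<1$, $1\le p<\infty$, $\alpha p\notin\mathbb N$ and $d\ge 2\lfloor\alpha p\rfloor+2$. On a Lipschitz domain in $\R^d$, the least width at which Res-KANs are dense in $B^\alpha_{p,q}$ is $\lceil d/2\rceil+\lfloor\alpha p\rfloor$ for odd $d$, and this number or the next for even $d$. Without the residual connection it is $d$. For the original KANs, which have splines on their edges, it is exactly $2\lfloor\alpha p\rfloor+1$: Kolmogorov's number $2d+1$, with the dimension replaced by $\lfloor\alpha p\rfloor$. One explicit entire function witnesses all the lower bounds. For $\alpha>1$, all three architectures need width at least $d-1$.
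\end{abstract}

\section{Introduction}

Trainable activation functions distinguish Kolmogorov--Arnold networks (KANs)~\cite{Liu} from multilayer perceptrons (MLPs). Kratsios, Kim and Furuya~\cite{KKF} combined them with gated residual connections and studied the resulting \emph{Res-KANs} as approximators in the Besov norms $B^\alpha_{p,q}$, which control the regularity of the error as well as its size. Their approximation theorem uses depth $\mathcal O(d)$ and a width that is polynomial in the inverse accuracy. One of their reasons for including residual connections is that these can keep narrow networks universal. This raises the question of how narrow a Res-KAN can be before approximation in $B^\alpha_{p,q}$ fails.

An MLP on $\R^d$ needs width at least $d$, whatever its activations, because a narrower first layer ignores a direction~\cite{Cai}. That argument does not apply to Res-KANs. Their residual gate is a rectangular matrix, so a neuron in the first layer reads two linear forms of the input, one through its activation and one through its gate. Nor does it apply to the original KANs, whose neurons read each coordinate through a separate spline.

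\paragraph{Why Should the Width Depend on the Besov Norm?}
A neuron can store several numbers in one by rounding them, but it then fails near the hyperplanes where the rounding jumps. The $L^p$ norm does not notice such failures. The $B^\alpha_{p,q}$ norm does, because it controls a function uniformly on most planes of dimension below $\alpha p$. Put $j=\lfloor\alpha p\rfloor$. The first layer may then fail where $j+1$ of the hyperplanes cross, but it has to keep a typical $j$-dimensional complex from meeting itself. By the van Kampen--Flores theorem, that takes $2j+1$ dimensions.

\medskip\noindent\textbf{Contribution:}
We show that the minimal width of Res-KANs in $B^\alpha_{p,q}$, $0<\alpha<1$, is $\lceil d/2\rceil+j$ (Theorem~\ref{thm:res}). The formula is exact in odd dimensions. In even dimensions it is exact on an explicit range of $(\alpha,p)$, and correct to within one neuron elsewhere. For the original KANs the minimal width is exactly $2j+1$, independently of $d$ (Theorem~\ref{thm:kan}). Going below width $d$ with a Res-KAN requires both the gate and splines of unbounded degree, and is impossible for $\alpha>1$ (Proposition~\ref{prop:limits}).

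\subsection{Related Works}

Minimal width has mostly been studied in the uniform and $L^p$ norms; see~\cite{HS,KL,Park,Cai,KMP,Hwang}. For scalar targets in $L^p([0,1]^d)$, $d\ge2$, it equals $d$ for a very large class of activations~\cite{Shin}. The ResNets of~\cite{LJ} have one neuron per residual branch, but their skip connections carry all $d$ coordinates; the minimal block width of such networks is studied in~\cite{Zhou}. Our widths count the coordinates carried by skip connections. In norms with derivatives, \cite{LYZ} constructs universal networks of fixed size and of width exponential in $d$. The lower bounds for KANs in~\cite{Ni} concern the number of parameters needed for a given accuracy. We know of no earlier lower bound on the width of deep KANs that depends on the Besov exponents.

The count $2n+1$ for continuous functions on $n$-dimensional spaces is due to Kolmogorov~\cite{Kol} and Ostrand~\cite{Ost}. One inner sum suffices if continuity is given up (see~\cite{SH}), and the case $j=0$ of Theorem~\ref{thm:kan} is close to this fact. Topological obstructions for autoencoders, and their removal by discarding small sets, appear in~\cite{KS}.

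Several ingredients of our proofs are borrowed. The role of $\lfloor\alpha p\rfloor$-dimensional skeleta, and of singular retractions onto them, comes from the theory of Sobolev maps into manifolds~\cite{Bet,BM}. We emulate flows by narrow networks as in~\cite{Duan,Cai}, correct errors over the reals by linear codes as in~\cite{CT}, and use delay coordinates as in~\cite{Tak}. The main new ingredient is Lemma~\ref{lem:dist}, which recovers the distance to each face of a skeleton from only $2j+1$ sums of univariate functions, with uniform Sobolev bounds.

\paragraph{Organization}
Section~\ref{s:back} defines the networks and the norms, and Section~\ref{s:main} states the results. Appendix~\ref{a:upper} proves the upper bounds and Appendix~\ref{a:lower} the lower bounds.

\section{Background}\label{s:back}

\subsection{Cardinal B-Splines}
The cardinal B-spline of degree $i\ge1$ is
$\mathcal N_i(t)=\frac1{i!}\sum_{l=0}^{i+1}(-1)^l\binom{i+1}{l}\relu(t-l)^i$.
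It is Lipschitz, its knots are $0,\dots,i+1$, and
\begin{equation}\label{eq:mono}
\mathcal N_i(t)=t^i/i!\qquad(0\le t\le1).
\end{equation}

\subsection{Kolmogorov--Arnold Networks}
\begin{definition}[Three Architectures]
A \emph{Res-KAN}~\cite[Definition 1]{KKF} is a finite composition of layers
\begin{equation}\label{eq:layer}
x\mapsto Gx+\big(\sigma_i(a_i\cdot x+b_i)\big)_i,
\end{equation}
followed by an affine functional. The matrix $G$ is rectangular, with $G_{il}=0$ for $i\ne l$. Each $\sigma_i$ is a linear combination of $\relu$, $\relu^2$ and $\mathcal N_{\lceil\alpha\rceil},\dots,\mathcal N_I$, for some $I$. A Res-KAN is \emph{plain} if $G=0$ in every layer.

An \emph{edge KAN}~\cite{Liu} is a scalar-valued finite composition of layers $x\mapsto(\sum_l\varphi_{il}(x_l))_i$. Each $\varphi_{il}$ is a cubic spline on a uniform grid, plus a multiple of the SiLU function.
\end{definition}
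The \emph{width} of a network is the largest output dimension of its layers. Unless we say otherwise, the depth, the degree $I$, the grids and the weights are unrestricted.

\subsection{Besov Spaces}
Throughout, $\Omega\subset\R^d$ is a bounded Lipschitz domain, $1\le p<\infty$ and $0<q<\infty$. Let $\omega(f,t)_p=\sup_{|h|\le t}\|f(\cdot+h)-f\|_{L^p(\Omega\cap(\Omega-h))}$. For $0<\alpha<1$, an equivalent quasi-norm on $B^\alpha_{p,q}(\Omega)$ is
\[
\|f\|_{L^p(\Omega)}+\Big(\sum_{n\ge0}\big(2^{n\alpha}\omega(f,2^{-n})_p\big)^q\Big)^{1/q},
\]
and $B^\alpha_{p,p}$ is the fractional Sobolev space $W^{\alpha,p}$. For larger $\alpha$ one uses differences of order $\lfloor\alpha\rfloor+1$. If $\alpha>1$, then $B^\alpha_{p,q}(\Omega)$ embeds in $W^{1,1}(\Omega)$. Functions in $B^\alpha_{p,q}(\Omega)$ extend to $B^\alpha_{p,q}(\R^d)$~\cite{DS}. Hence restrictions of $C_c^\infty(\R^d)$ functions are dense, and so are polynomials.

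\begin{definition}[Minimal Width]
We write $\wres$, $\wpl$ and $\wedg$ for the least $W\ge1$ such that every $f\in B^\alpha_{p,q}(\Omega)$ is a limit in $B^\alpha_{p,q}(\Omega)$ of Res-KANs, plain networks and edge KANs, respectively, of width at most $W$.
\end{definition}

\section{Main Results}\label{s:main}

Both theorems assume that
\begin{equation}\label{eq:hyp}
0<\alpha<1,\qquad j=\lfloor\alpha p\rfloor,\qquad\text{and either }\alpha p\notin\mathbb N\text{ or }q\le1.
\end{equation}
Only the lower bounds use the last condition.

\begin{theorem}[Minimal Width of Res-KANs in Besov Norm]\label{thm:res}
Assume~\eqref{eq:hyp}. If $d\ge2j+1$, then
\[
\lceil d/2\rceil+j\ \le\ \wres\ \le\ \lfloor d/2\rfloor+j+1,
\]
and $\wres=\lceil d/2\rceil+j$ whenever $d$ is odd or $\alpha(p+j)<j+1$. If $d\le2j$, then $d\le\wres\le d+1$.
\end{theorem}
\begin{proof}See Appendices~\ref{a:upper} and~\ref{a:lower}.\end{proof}

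In particular, $\wres=\lceil d/2\rceil$ in every dimension when $\alpha p<1$.

\begin{theorem}[Minimal Width without Residual Connections]\label{thm:kan}
Assume~\eqref{eq:hyp} and $d\ge2j+2$. Then
\[
\wedg=2j+1\qquad\text{and}\qquad\wpl=d.
\]
\end{theorem}
\begin{proof}See Appendices~\ref{a:upper} and~\ref{a:lower}. The bound $\wpl\ge d$ is known~\cite[Lemma 1]{Cai}.\end{proof}

Below the stated lower bounds, the networks cannot approximate the single function
\begin{equation}\label{eq:fstar}
f_\star(x)=\sum_{n=1}^{d^2}\exp\big(nx_1+n^2x_2+\dots+n^dx_d\big).
\end{equation}
So the widths do not drop if one only asks, as in~\cite{KKF}, for targets in $B^s_{p,q}$ with $s>\alpha$. The lower bounds of both theorems also remain valid for arbitrary continuous activations, and with everything after the first layer replaced by an arbitrary continuous function.

\begin{proposition}[When the Saving Disappears]\label{prop:limits}
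\leavevmode
\begin{enumerate}
\item[(i)] If $\alpha>1$, then $d\le\wres\le d+1$ and $\wedg\ge d-1$.
\item[(ii)] For each fixed $I$, Res-KANs of width less than $d$ are not dense even in $L^1(\Omega)$.
\end{enumerate}
\end{proposition}
\begin{proof}See Step 4 of Appendix~\ref{a:assemble} and Steps 3 and 4 of Appendix~\ref{a:lowerproof}.\end{proof}

\subsection{Implications: What the Residual Connection Buys}
On the basis of approximation rates and experiments, \cite{KKF} finds little difference between MLPs, KANs and Res-KANs. Minimal width does separate the architectures. For odd $d\ge2j+3$ we have the following values.
\begin{center}
\begin{tabular}{lcc}
\toprule
Architecture & Minimal width & $d=101$, norm $W^{1/2,5}$\\
\midrule
Plain & $d$ & $101$\\
Res-KAN & $(d+2j+1)/2$ & $53$\\
Edge KAN & $2j+1$ & $5$\\
\bottomrule
\end{tabular}
\end{center}
The gate recovers exactly half of what trainable edges save. These are statements about width alone. Our narrow networks are deep and have steep activations, and we claim no saving in the number of parameters.

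\section{Conclusion}
With unrestricted depth and spline degree, the width in the Besov approximation theorem for Res-KANs can be lowered to $\lceil d/2\rceil+\lfloor\alpha p\rfloor$, up to one neuron in even dimensions, and no further. For edge KANs the limit is exactly $2\lfloor\alpha p\rfloor+1$. We have not decided the last neuron for Res-KANs when $d$ is even and $\alpha(p+j)\ge j+1$, when $d\le2j$, or when $\alpha>1$. The exact widths for $\alpha=1$, for integer $\alpha p$ with $q>1$, and on fractal domains also remain open.

\appendix
\section{Proof of the Upper Bounds}\label{a:upper}

Let $0<\alpha<1$ and $j=\lfloor\alpha p\rfloor$. Fix $\theta\in(\alpha,1)$ with $\theta p<j+1$, and set
\[
m=2j+1,\qquad r=\max\{1,\theta p\}\le p.
\]
Thus $r=1$ if $j=0$, and $1<r<j+1$ otherwise. A \emph{cube} is a set $Q=[-M,M]^k$ with $M\in\mathbb N_+$. The letter $N$ denotes a positive integer, and univariate functions act on vectors coordinatewise.

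\subsection{Convergence and Realizability}

Let $\cB$ be the space of maps on $\R^k$ that belong to $W^{\beta,p}(Q)$ for all $0<\beta<\theta$ and all cubes $Q$. These seminorms make $\cB$ metrizable, and convergence in $\cB$ implies convergence in $B^\alpha_{p,q}(\Omega)$. Write
\[
[g]_Q=\sup_{0<|h|\le1}|h|^{-\theta}\|g(\cdot+h)-g\|_{L^p(Q\cap(Q-h))},
\]
so that $\|g\|_{W^{\beta,p}(Q)}\lesssim\|g\|_{L^p(Q)}+[g]_Q$ for $\beta<\theta$.

\begin{lemma}[Convergence Criteria]\label{lem:conv}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that on each cube $g_n$ is bounded in $L^\infty\cap W^{1,r}$ and tends to $g$ in measure. Then $g_n\to g$ in $\cB$.
\item[(b)] If $T\in W^{1,r}_{\rm loc}$ and $T-\id$ is bounded and $\Z^k$-periodic, then $T(N\cdot)/N\to\id$ in $\cB$.
\item[(c)] Let $g_n\to g$ in $\cB$. Then $\Gamma\circ g_n\to\Gamma\circ g$ for Lipschitz $\Gamma$. Also $g_n\circ\Phi\to g\circ\Phi$ if $\Phi$ is a bi-Lipschitz homeomorphism followed by a linear surjection.
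\item[(d)] For Lipschitz $g$ we have $[g]_Q^p\lesssim\operatorname{Lip}(g)^{\theta p}\int_Q|g|^{(1-\theta)p}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By interpolation, a sequence that is bounded in $\cB$ and converges in $L^p_{\rm loc}$ converges in $\cB$. Part (a) then follows from
\begin{equation}\label{eq:GN}
[g]_Q^p\le(2\|g\|_{L^\infty(Q)})^{p-r}\|\nabla g\|_{L^r(Q)}^r,
\end{equation}
which holds because $\|g(\cdot+h)-g\|_r\le|h|\|\nabla g\|_r$ and $r\ge\theta p$. Part (b) is a case of (a). In (c), composition with $\Gamma$ preserves boundedness in $\cB$ and convergence in $L^p_{\rm loc}$. Bi-Lipschitz changes of variables and the addition of dummy variables are bounded on $W^{\beta,p}_{\rm loc}$. For (d), integrate the $p$-th power of
$|g(x+h)-g(x)|\le(\operatorname{Lip}(g)|h|)^\theta(|g(x+h)|+|g(x)|)^{1-\theta}$.
\end{proof}

By \emph{$\cH$-convergence} we mean convergence in $C^\gamma(Q)$ for all $\gamma<1$ and all cubes. It follows from locally uniform convergence with locally bounded Lipschitz constants. It implies convergence in $\cB$, and by interpolation it is preserved under composition.

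Fix an architecture; for edge KANs we use only the splines. A map is \emph{$W$-realizable} if it is an $\cH$-limit of compositions of layers of width at most $W$, each composition followed by a translation. A translation can be moved past a layer by changing the biases or shifting the grids. Hence $W$-realizable maps are closed under composition and under $\cH$-limits.

Call $\R^k$ \emph{$W$-universal} if every Lipschitz $f:\R^k\to\R$ is a $\cB$-limit of $W$-realizable functions. If $\R^d$ is $W$-universal, then the minimal width is at most $W$.

\begin{lemma}[Realizable Maps]\label{lem:real}
Let $l\le W$. In all three architectures, the following are $W$-realizable:
\begin{enumerate}
\item[(a)] linear maps into $\R^l$, and maps $z\mapsto(g_i(z_i))_{i\le l}$ on $\R^l$ with locally Lipschitz $g_i$;
\item[(b)] the flow maps of a bounded Lipschitz vector field $X:[0,s_0]\times\R^l\to\R^l$.
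\end{enumerate}
Moreover, let $g$ be locally Lipschitz. Then $x\mapsto(x_i+g(a_i\cdot x))_{i\le W}$ is $W$-realizable by Res-KANs, and $x\mapsto Hg(x)$ is $W$-realizable by edge KANs for every matrix $H$ with $l$ rows.
\end{lemma}
\begin{proof}
A locally Lipschitz univariate function is an $\cH$-limit of polynomials and of cubic splines: mollify it, then approximate in $C^1$ on a long interval. By~\eqref{eq:mono}, a polynomial on a bounded interval is a Res-KAN activation, up to an additive constant and an affine change of variable. This proves (a) and the last two claims.

For (b), we mollify $X$ and then approximate it by a polynomial field in $C^1$, on a box that contains in its interior all trajectories from a given cube. By Gr\"onwall's inequality, the flows converge uniformly on that cube with bounded Lipschitz constants. A polynomial field is a finite sum of terms $v\,g(s,a\cdot x)$ with $a\ne0$. Splitting $v$ in two if necessary, we may assume $a\cdot v\ne0$. In a basis made of $v$ and vectors orthogonal to $a$, the step $x\mapsto x+\varepsilon v\,g(s,a\cdot x)$ is coordinatewise, so it is realizable by (a). Cycling through these steps is a consistent Euler scheme. As $\varepsilon\to0$, it converges to the flow uniformly on the cube, with Lipschitz constants at most $(1+C\varepsilon)^{C/\varepsilon}$.
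\end{proof}

\subsection{The Lattice Skeleton}

Let $k\ge m$, and let $K\subset\R^k$ be the set of points with at most $j$ non-integer coordinates. It is the union of the $j$-dimensional \emph{faces} of the unit lattice cubes. Put $u(t_i)=\dist(t_i,\Z+\frac12)$, and let $\nu(t)$ be the $(j+1)$-th smallest of $u(t_1),\dots,u(t_k)$. The function $\nu$ is $1$-Lipschitz, and $|\{t\in Q:\nu(Nt)<a\}|\lesssim a^{j+1}$ uniformly in $N$. Therefore, for $c>0$ and $\Lambda\ge1$,
\begin{equation}\label{eq:nu}
\int_Qe^{-c\Lambda\nu(Nt)}\,dt\lesssim\Lambda^{-j-1}\ \text{ uniformly in }N,\qquad\text{and}\qquad\frac1\nu\in L^r_{\rm loc}\ \text{ if }j\ge1.
\end{equation}

\begin{lemma}[Linear Maps on the Skeleton]\label{lem:lin}
Let $Q$ be a cube.
\begin{enumerate}
\item[(a)] Let $\pi$ be linear, and let $g$ be a Lipschitz map on $K\cap Q$ that is constant on the fibres of $\pi$. Then $g=b\circ\pi$ on $K\cap Q$ for some bounded, globally defined Lipschitz map $b$.
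\item[(b)] There is an $m\times k$ matrix $H$ that is injective on $K$ and in which any $m$ columns are independent.
\item[(c)] If $k=m\ge3$, there is a linear $\pi:\R^m\to\R^{m-1}$ that identifies only finitely many pairs of distinct points of $K\cap Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Hoffman's bound~\cite{Hof} states that if a convex polytope $\Pi$ meets the kernel of a linear map $A$, then $\dist(z,\Pi\cap\ker A)\le C|Az|$ on $\Pi$. Apply it to a product $\Pi$ of two faces and to $A(s,s')=\pi s-\pi s'$. It gives $|g(s)-g(s')|\lesssim|\pi s-\pi s'|$ on $\Pi$. If $\Pi$ misses the kernel, the same bound holds by compactness. So $b$ is Lipschitz on $\pi(K\cap Q)$, and we extend and truncate it.

(b) Write $h_i$ for the columns of $H$. Let $J$ be a set of $2j$ indices, and let $n\in\Z^k\setminus\{0\}$ vanish on $J$. Then $\det(Hn,(h_i)_{i\in J})$ is a nonzero polynomial in $H$. Choose $H$ so that none of these countably many polynomials vanishes. Taking $n$ to be a coordinate vector gives the independence. The difference of two points of $K$ has integer entries outside some such $J$, so it lies in $\ker H$ only if it is zero.

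(c) Let $\ker\pi=\R e$, where $e$ has rationally independent entries. Suppose $s-s'=\lambda e\ne0$ with $s,s'\in K\cap Q$. In some coordinate both $s$ and $s'$ are integers, so $\lambda$ has finitely many possible values. At least $2j$ entries of $\lambda e$ are not integers, so the non-integer coordinates of $s$ and of $s'$ form disjoint sets. Thus in every coordinate one of $s_i,s_i'$ is an integer. This leaves finitely many pairs.
\end{proof}

We fix $H$ as in (b). By (a), it has a Lipschitz left inverse on each $K\cap Q$.

\begin{lemma}[No Spare Neuron Is Needed in Dimension $2j+1$]\label{lem:square}
In all three architectures, $\R^m$ is $m$-universal.
\end{lemma}
\begin{proof}
For $j=0$ this is Lemma~\ref{lem:real}(a). Let $j\ge1$ and $k=m$.

\medskip\noindent\textbf{Step 1 -- A Retraction onto $K$.}
For $0<a\le\frac12$, let $S(\cdot,a)$ be the continuous function that equals $n$ on $[n-\frac12+a,n+\frac12-a]$ for each $n\in\Z$ and is affine in between. Both partial derivatives of $S$ are at most $1/(2a)$ in absolute value. For $0\le\kappa<\frac12$ define
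\[
P_\kappa(t)_i=S\big(t_i,\max\{\nu(t),\kappa\}\big).
\]
The map $P_0$ is defined wherever $\nu>0$. It takes values in $K$, since it rounds every coordinate with $u(t_i)\ge\nu(t)$. We have $|\nabla P_\kappa|\lesssim1/\nu$, and $P_\kappa\to P_0$ almost everywhere as $\kappa\to0$. By~\eqref{eq:nu} and Lemma~\ref{lem:conv}(a,b), $P_0\in W^{1,r}_{\rm loc}$ and
\begin{equation}\label{eq:retract}
P_\kappa\to P_0,\qquad P_0(N\cdot)/N\to\id\qquad\text{in }\cB.
\end{equation}

\noindent\textbf{Step 2 -- $P_\kappa$ Is Realizable for $\kappa>0$.}
For $0\le s<1$ let $P^s=(1-s)\id+sP_\kappa$. With $a=\max\{\nu(t),\kappa\}$ we have
\[
u(P^s(t)_i)=(1-s)u(t_i)+\tfrac s2\min\{1,u(t_i)/a\}.
\]
The right side increases with $u(t_i)$, so $\nu(P^s(t))=(1-s)\nu(t)+\frac s2\min\{1,\nu(t)/\kappa\}$. Hence $(1-s)|\nu(t)-\nu(t')|\le|P^s(t)-P^s(t')|$. Since $S$ is nondecreasing in its first argument, also
\[
(1-s)|t_i-t_i'|\le|P^s(t)_i-P^s(t')_i|+|\nu(t)-\nu(t')|/(2\kappa).
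\]
So $P^s$ is bi-Lipschitz, uniformly for $s\le s_0<1$, and it is onto by invariance of domain. It is the flow of $X(s,\cdot)=(P_\kappa-\id)\circ(P^s)^{-1}$, which is bounded and Lipschitz on $[0,s_0]\times\R^m$. Apply Lemma~\ref{lem:real}(b) and let $s_0\to1$.

\medskip\noindent\textbf{Step 3 -- Exact Computation on $K$.}
Fix a Lipschitz $f$, a cube $Q$ and $N$. Take $\pi$ from Lemma~\ref{lem:lin}(c). Only finitely many points of $K\cap NQ$ share their image under $\pi$ with another point of $K\cap NQ$. Choose a linear form $\ell$ that separates these points, and a Lipschitz $g$ with $g(\ell(z))=f(z/N)$ at each of them. Then $f(z/N)-g(\ell(z))$ is constant on the fibres of $\pi$ in $K\cap NQ$. Lemma~\ref{lem:lin}(a) gives $b$ such that
\[
\tilde f(z):=g(\ell(z))+b(\pi z)\quad\text{equals}\quad f(z/N)\quad\text{on }K\cap NQ.
\]
The function $\tilde f$ is $m$-realizable. Indeed, we apply $(\ell,\pi)$, then $g$ in the first coordinate, then the time-one flow of $(z_1,z')\mapsto(b(z'),0)$, and read off the first coordinate.

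Thus $\tilde f(P_\kappa(N\cdot))$ is $m$-realizable. By~\eqref{eq:retract} and Lemma~\ref{lem:conv}(c), it tends to $f(P_0(N\cdot)/N)$ in each $W^{\beta,p}(Q)$, $\beta<\theta$, as $\kappa\to0$. The latter function tends to $f$ as $N\to\infty$.
\end{proof}

\subsection{Compression to $2j+1$ Sums of Univariate Functions}

For $\Lambda\ge1$ let $\eta=e^{-\Lambda/2}$, and define an odd, increasing, bi-Lipschitz function by
\[
\sigma_\Lambda(n+x)=n+\frac{\sinh(\Lambda x)}{2\sinh(\Lambda/2)}\qquad(n\in\Z,\ |x|\le\tfrac12).
\]
It nearly rounds its argument, but the logarithm of the remainder still records $|x|$. Directly from the formula, with constants independent of $\Lambda$,
\begin{equation}\label{eq:sigma}
\sigma_\Lambda'\asymp\Lambda\big(\dist(\sigma_\Lambda,\Z)+\eta\big),\qquad
\sigma_\Lambda(a)+\eta\asymp e^{-\Lambda(1/2-a)_+}\ \text{ for bounded }a\ge0.
\end{equation}
Also $\sigma_\Lambda$ preserves every cube $Q$, and $\dist(\sigma_\Lambda(t_i),\Z)\le e^{-\Lambda u(t_i)}$. Rounding all but $j$ coordinates therefore gives
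\begin{equation}\label{eq:near}
\dist_\infty(\sigma_\Lambda(t),K\cap Q)\le e^{-\Lambda\nu(t)}\qquad(t\in Q).
\end{equation}

For $A\subset\R^k$, let $\rho_A(s)$ be the Euclidean distance from $Hs$ to $HA$. For a $j$-dimensional face $F$, put
\[
\phi_F(t)=\big(\tfrac12-\dist_\infty(t,F)\big)_+,\qquad
\psi_F^\Lambda(t)=-\frac1\Lambda\log\big(\rho_F(\sigma_\Lambda(t))+\eta\big).
\]
Note that $\psi_F^\Lambda(t)$ is a Lipschitz function of the $m$ numbers $H\sigma_\Lambda(t)$.

\begin{lemma}[Recovering the Distance to a Face]\label{lem:dist}
If $j\ge1$, then $\psi_F^\Lambda\to\phi_F$ in $\cB$ as $\Lambda\to\infty$.
\end{lemma}
\begin{proof}
Fix a cube $Q$ and write $s=\sigma_\Lambda(t)$ for $t\in Q$. No constant below depends on $\Lambda$.

\medskip\noindent\textbf{Step 1 -- Cancellation Is Rare.}
Let $E=\{z:z_i=n_i\text{ for all }i\notin J\}$ be the affine hull of $F$ or of one of its subfaces. Then $|J|\le j$ and $E\subset K$. Put
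\[
\delta_E(s)=\max_{i\notin J}|s_i-n_i|,\qquad Z_E(t)=\frac{\delta_E(s)}{\rho_E(s)+\eta}.
\]
We claim that for all sufficiently small $\varepsilon$,
\begin{equation}\label{eq:tail}
|\{t\in Q:Z_E(t)>1/\varepsilon\}|\lesssim\varepsilon^{j+1}.
\end{equation}

Let $\tau$ be the $(j+1)$-th largest of the numbers $\dist(s_i,\Z)$, $i\notin J$. Let $\tilde s$ be $s$ with the coordinates in $J$ set to zero; this changes neither $\delta_E$ nor $\rho_E$. Rounding gives $s'\in K\cap Q$ with $|\tilde s-s'|_\infty\le\tau$. Let $e\in E$ satisfy $|H\tilde s-He|=\rho_E(s)$. Since $H$ is injective on $E$, the point $e$ stays in a fixed cube. The Lipschitz left inverse of $H$ on bounded parts of $K$ now gives
\[
\delta_E(s)\le\tau+|s'-e|\lesssim\tau+|Hs'-He|\lesssim\tau+\rho_E(s).
\]
So for small $\varepsilon$, the inequality $Z_E>1/\varepsilon$ implies $\tau\gtrsim\delta_E$, as well as $\delta_E>\eta$ and $\rho_E<\varepsilon\delta_E$.

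Split this event according to the dyadic number $\delta$ with $\delta\le\delta_E<2\delta$. There are $\mathcal O(\Lambda)$ possible values. Split it further according to a set $J'$ of $j+1$ indices outside $J$ on which $\dist(s_i,\Z)\gtrsim\delta$. We have
\[
\rho_E(s)=\Big|\sum_{i\notin J}(s_i-n_i)\bar h_i\Big|,
\]
where $\bar h_i$ is the component of $h_i$ orthogonal to the columns indexed by $J$. The vectors $\bar h_i$, $i\in J'$, are independent because $|J|+|J'|\le m$. With the other coordinates fixed, the condition $\rho_E<2\varepsilon\delta$ therefore confines $(s_i)_{i\in J'}$ to a set of volume $\mathcal O((\varepsilon\delta)^{j+1})$. By~\eqref{eq:sigma}, $\sigma_\Lambda'(t_i)\gtrsim\Lambda\delta$ for $i\in J'$. So each piece has measure $\mathcal O((\varepsilon/\Lambda)^{j+1})$ in the variable $t$, and summing proves~\eqref{eq:tail}.

Since $r<j+1$, it follows that $Z=1+\max_EZ_E$ is bounded in $L^r(Q)$, uniformly in $\Lambda$.

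\medskip\noindent\textbf{Step 2 -- The Gradient Bound.}
For almost every $t$ we have $\rho_F(s)>0$. Let $Hs^*$, with $s^*\in F$, be the point of $HF$ nearest to $Hs$. Let $E$ be the affine hull of the smallest subface containing $s^*$, with index set $J$ as above. The unit vector $\xi$ in the direction of $Hs-Hs^*$ is orthogonal to $h_i$ for $i\in J$. Hence $\rho_F(s)=\rho_E(s)$, and $\partial_i\rho_F(s)=\xi\cdot h_i$ vanishes for $i\in J$. For $i\notin J$ we have $\dist(s_i,\Z)\le\delta_E(s)$. By~\eqref{eq:sigma},
\[
|\nabla\psi_F^\Lambda(t)|\lesssim\frac{\delta_E(s)+\eta}{\rho_E(s)+\eta}\le Z(t).
\]
Moreover, $\psi_F^\Lambda$ is uniformly bounded on $Q$.

\medskip\noindent\textbf{Step 3 -- The Limit.}
Let $s_E$ be the orthogonal projection of $s$ onto the same $E$. Then $|s_E-s^*|\lesssim|Hs_E-Hs^*|\lesssim\delta_E(s)+\rho_F(s)$. Thus
\[
\rho_F(s)\lesssim\dist_\infty(s,F)\lesssim\delta_E(s)+\rho_F(s).
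\]
Since $\sigma_\Lambda$ is odd, increasing and commutes with integer translations, $\dist_\infty(s,F)=\sigma_\Lambda(\dist_\infty(t,F))$. By~\eqref{eq:sigma},
\[
1\lesssim\frac{e^{-\Lambda\phi_F(t)}}{\rho_F(s)+\eta}\lesssim Z(t).
\]
Taking logarithms gives $|\psi_F^\Lambda-\phi_F|\lesssim Z/\Lambda$, and Lemma~\ref{lem:conv}(a) applies.
\end{proof}

\begin{lemma}[Decoding]\label{lem:decode}
Let $j\ge0$ and $k\ge m$. There are functions $\varsigma_n=\sigma_{\Lambda_n}(N_n\,\cdot)$ and Lipschitz maps $D_n,R_n:\R^m\to\R^k$ such that, in $\cB$,
\[
D_n(H\varsigma_n(t))\to t\qquad\text{and}\qquad\varsigma_n(t)-R_n(H\varsigma_n(t))\to0.
\]
\end{lemma}
\begin{proof}
It suffices to make both errors arbitrarily small in one given $W^{\beta,p}(Q)$.

\medskip\noindent\textbf{Step 1 -- The Map $R$.}
Fix any $N$. Let $R$ be a Lipschitz left inverse of $H$ on $K\cap NQ$, and put $\Psi=\id-R\circ H$. This map is Lipschitz and vanishes on $K\cap NQ$. By~\eqref{eq:near} and~\eqref{eq:sigma}, $g=\Psi(\sigma_\Lambda(N\cdot))$ satisfies $|g|\lesssim e^{-\Lambda\nu(N\cdot)}$ on $Q$ and $\operatorname{Lip}(g)\lesssim\Lambda$, with constants depending on $N$. Lemma~\ref{lem:conv}(d) and~\eqref{eq:nu} give
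\[
\|g\|_{L^p(Q)}^p+[g]_Q^p\lesssim\Lambda^{\theta p-j-1}\to0\qquad(\Lambda\to\infty).
\]

\noindent\textbf{Step 2 -- The Map $D$ for $j=0$.}
Here $r=1$. By monotonicity and Lemma~\ref{lem:conv}(a), $\sigma_\Lambda(N\cdot)/N\to\id$ in $\cB$ as $N\to\infty$, uniformly in $\Lambda$. Take $D=R/N$, and choose first $N$ and then $\Lambda$ large.

\medskip\noindent\textbf{Step 3 -- The Map $D$ for $j\ge1$.}
Let $c_F$ be the centre of $F$. For $\kappa\ge0$ put
\[
T_\kappa=\frac{\sum_Fc_F\phi_F}{\max\{\kappa,\sum_F\phi_F\}},
\]
where the sums run over all $j$-dimensional faces and are locally finite. Rounding all coordinates of $t$ except $j$ with the smallest $u(t_i)$ moves $t$ by $\frac12-\nu(t)$ in the maximum norm. Hence $\sum_F\phi_F\ge\nu$, and so $|\nabla T_\kappa|\lesssim1/\nu$ on every cube. As in~\eqref{eq:retract}, $T_\kappa\to T_0$ in $\cB$ and $T_0\in W^{1,r}_{\rm loc}$. Since $T_0-\id$ is bounded and periodic, $T_0(N\cdot)/N\to\id$.

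Choose $N$, and then $\kappa>0$, so that $T_\kappa(N\cdot)/N$ is close to $\id$. On $NQ$ we have $T_\kappa=\Gamma((\phi_F)_F)$ for a Lipschitz function $\Gamma$ of finitely many $\phi_F$. The map $\Gamma((\psi_F^\Lambda(Nt))_F)/N$ has the form $D(H\sigma_\Lambda(Nt))$ with $D$ Lipschitz. By Lemmas~\ref{lem:dist} and~\ref{lem:conv}(c), it tends to $T_\kappa(Nt)/N$ in $W^{\beta,p}(Q)$ as $\Lambda\to\infty$. Together with Step 1, both errors are small for large $\Lambda$.
\end{proof}

\subsection{The Proof}\label{a:assemble}

We use the following \emph{transfer principle}. Suppose that $\R^l$ is $W$-universal. Let $\Phi_n:\R^k\to\R^l$ be $W$-realizable maps of the form in Lemma~\ref{lem:conv}(c), and suppose that $\mathcal D_n\circ\Phi_n\to\id$ in $\cB$ for some Lipschitz maps $\mathcal D_n$. Then $\R^k$ is $W$-universal. Indeed, for Lipschitz $f$ we have $f\circ\mathcal D_n\circ\Phi_n\to f$. For fixed $n$, the function $f\circ\mathcal D_n$ is a limit of $W$-realizable functions, and this limit survives composition with $\Phi_n$.

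\begin{proof}[Proof of the Upper Bounds]
\leavevmode

\noindent\textbf{Step 1 -- Edge KANs and Plain Networks.}
Let $k\ge m$. The maps $H\varsigma_n$ are $m$-realizable by edge KANs and $k$-realizable in every architecture. Lemmas~\ref{lem:square} and~\ref{lem:decode} and the transfer principle show that $\R^k$ is $m$-universal for edge KANs, and that
\begin{equation}\label{eq:kk}
\R^k\text{ is $k$-universal in every architecture, for all }k\ge m.
\end{equation}
This proves the upper bounds in Theorem~\ref{thm:kan}.

\medskip\noindent\textbf{Step 2 -- Res-KANs.}
Let $d\ge m$ and $W=\lfloor d/2\rfloor+j+1$. Then $m\le W\le d$ and $d-W\le W-m$. Apply Lemma~\ref{lem:decode} with $k=W$, and choose an injective linear map $U:\R^{d-W}\to\ker H$. On $\R^d$ we use the linear coordinates
\begin{equation}\label{eq:coord}
y=(x_{W+1},\dots,x_d),\qquad t=(x_1,\dots,x_W)-Uy.
\end{equation}
By Lemma~\ref{lem:real}, Res-KANs of width $W$ realize
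\[
\Phi_n(x)=(x_1,\dots,x_W)+(\varsigma_n(t)-t)=Uy+\varsigma_n(t).
\]
We have $H\Phi_n=H\varsigma_n(t)$. If $U^+$ is a left inverse of $U$, then Lemma~\ref{lem:decode} gives
\[
U^+\big(\Phi_n-R_n(H\Phi_n)\big)\to y,\qquad D_n(H\Phi_n)\to t\qquad\text{in }\cB.
\]
By~\eqref{eq:kk} and the transfer principle, $\wres\le W$.

\medskip\noindent\textbf{Step 3 -- One Neuron Fewer in Even Dimensions.}
Let $d\ge2j+2$ be even and $\alpha(p+j)<j+1$. We may take $\theta$ with $\theta(p+j)<j+1$. Put $k=W=d/2+j$, so that $W\ge m$ and $d-W=W-2j$. Let $U$ be the $W\times(W-2j)$ Vandermonde matrix $(i^{\,l-1})_{i,l}$. For $y\ne0$, the vector $Uy$ has at least $2j+1$ nonzero entries. Use the coordinates~\eqref{eq:coord}, and fix cubes $Y\ni y$ and $Q\ni t$.

For $L>2\operatorname{diam}(UY)$, the map $\Pi(y,s)=Uy+Ls$ is bi-Lipschitz on all of $Y\times K$. To see this, take $(y,s),(y',s')\in Y\times K$. If $|s-s'|\ge1$, their images are at distance at least $\frac L2|s-s'|$, which suffices because $Y$ is bounded. If $|s-s'|<1$, then $s-s'$ has at most $2j$ nonzero entries, and the range of $U$ meets each coordinate subspace of dimension $2j$ only in $0$.

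Let $R$ be a Lipschitz map with $R\circ\Pi=\id$ on $Y\times K$, and put $\Psi=\id-R\circ\Pi$. As in Step 2, $\Phi=Uy+L\sigma_\Lambda(Nt)$ is $W$-realizable. Decode it by applying $R$ and dividing the second component by $N$. The decoding error is a linear combination, with bounded coefficients, of the components of
\[
g=\Psi(y,\sigma_\Lambda(Nt))\qquad\text{and}\qquad e=\sigma_\Lambda(Nt)/N-t.
\]
Both tend to zero in $L^p$ as $N,\Lambda\to\infty$. The map $\Psi$ depends on neither $N$ nor $\Lambda$, so Lemma~\ref{lem:conv}(d), \eqref{eq:near} and~\eqref{eq:nu} give the first bound below. The second follows from~\eqref{eq:GN}, $|e|\lesssim1/N$ and $\int_0^1(\sigma_\Lambda')^r\lesssim\Lambda^{r-1}$:
\[
[g]_{Y\times Q}^p\lesssim(N\Lambda)^{\theta p}\Lambda^{-j-1},\qquad[e]_Q^p\lesssim N^{r-p}\Lambda^{r-1}.
\]
Set $\Lambda=N^\gamma$. If $j=0$, take $\gamma>\theta p/(1-\theta p)$ and apply Lemma~\ref{lem:conv}(a) to $e$. If $j\ge1$, then $r=\theta p$, and both bounds tend to zero when
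\[
\frac r{j+1-r}<\gamma<\frac{p-r}{r-1}.
\]
Such a $\gamma$ exists exactly when $\theta(p+j)<j+1$. The cubes were arbitrary, so~\eqref{eq:kk} and the transfer principle give $\wres\le d/2+j$.

\medskip\noindent\textbf{Step 4 -- Width $d+1$ for Every $\alpha>0$.}
This is the usual register construction~\cite{HS,KL}. Fix $i\ge\lceil\alpha\rceil$. The pairs $(a,b)$ with $0<a\cdot x+b<1$ on $\overline\Omega$ form a nonempty open set. So the corresponding powers $(a\cdot x+b)^i$ span the polynomials of degree at most $i$. Let the gates carry $x$ and one further coordinate. By~\eqref{eq:mono}, each layer can add a multiple of one such power to that coordinate. Hence every polynomial agrees on $\Omega$ with a Res-KAN of width $d+1$.
\end{proof}

\section{Proof of the Lower Bounds}\label{a:lower}

\subsection{Three Ingredients}

The first lemma is classical; see~\cite[Sections 5.5 and 5.6]{Mat}. We recall its proof.

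\begin{lemma}[Van Kampen--Flores Obstruction]\label{lem:vkf}
For each integer $\mu\ge0$ there are $\delta>0$ and a finite simplicial complex $\Sigma$ of dimension $\lceil\mu/2\rceil$ in the unit ball of $\R^{\mu+1}$ with the following property. Every continuous $\varphi:\Sigma\to\R^\mu$ identifies two points at distance at least $\delta$.
\end{lemma}
\begin{proof}
For $\mu=2i$, take the join of $i+1$ three-point sets, in general position in $\R^{2i+1}$. For $\mu=2i+1$, take the cone over it in $\R^{2i+2}$. The deleted join of $\Sigma$ consists of the formal combinations $\lambda x\oplus(1-\lambda)x'$ with $x,x'$ in disjoint faces. The deleted join of three points is $S^1$, that of one point is $S^0$, and deleted joins commute with joins. So the deleted join of $\Sigma$ is $S^{\mu+1}$, and the exchange of summands acts antipodally. By the Borsuk--Ulam theorem, the odd map $(1-2\lambda,\lambda\varphi(x)-(1-\lambda)\varphi(x'))\in\R^{\mu+1}$ has a zero. Let $\delta$ be the least distance between disjoint faces.
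\end{proof}

\begin{lemma}[Uniform Control on Translates]\label{lem:chain}
Assume~\eqref{eq:hyp}. Let $T\subset\R^d$ be compact, with $2^{-n}$-nets $T_n\subset T$ of size at most $A2^{nj}$ for all $n\ge0$. Let $B$ be a ball with $B+T\subset\Omega$. Then every continuous $g$ satisfies
\[
\Big\|\sup_{z\in T}|g(\cdot+z)|\Big\|_{L^p(B)}\le C(A,\alpha,p,q)\,\|g\|_{B^\alpha_{p,q}(\Omega)}.
\]
\end{lemma}
\begin{proof}
We use Kolmogorov's chaining argument. Put $M_n=\max_{z\in T_n}|g(\cdot+z)|$. Then $\|M_0\|_{L^p(B)}\le A^{1/p}\|g\|_{L^p(\Omega)}$. Each point of $T_{n+1}$ is within $2^{-n}$ of a point of $T_n$, so
\[
\|M_{n+1}\|_{L^p(B)}\le\|M_n\|_{L^p(B)}+(A2^{(n+1)j})^{1/p}\,\omega(g,2^{-n})_p.
\]
The sum $\sum_n2^{nj/p}\omega(g,2^{-n})_p$ is bounded by a multiple of the Besov quasi-norm if $j/p<\alpha$, or if $j/p=\alpha$ and $q\le1$. Continuity of $g$ and Fatou's lemma finish the proof.
\end{proof}

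A scalar target cannot by itself distinguish all the pairs of points that Lemma~\ref{lem:vkf} might produce. Several translates of $f_\star$ along any one direction can do so locally.

\begin{lemma}[Delay Coordinates in Every Direction]\label{lem:delay}
Let $v\ne0$. For almost every $x\in\R^d$ and every $\varepsilon>0$, the vectors $\nabla f_\star(x+tv)$, $|t|<\varepsilon$, span $\R^d$.
\end{lemma}
\begin{proof}
Let $\zeta_n=(n,n^2,\dots,n^d)$, and group the indices $1\le n\le d^2$ by the value $\lambda=\zeta_n\cdot v$. This value is a nonconstant polynomial in $n$ of degree at most $d$, so there are at least $d$ groups. We have
\[
\nabla f_\star(x+tv)=\sum_\lambda e^{\lambda t}g_\lambda(x),\qquad g_\lambda(x)=\sum_{n:\,\zeta_n\cdot v=\lambda}e^{\zeta_n\cdot x}\zeta_n.
\]
Distinct exponentials are linearly independent, so the span in question contains every $g_\lambda(x)$. For $d$ distinct groups,
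\[
\det\big(g_{\lambda_1}(x),\dots,g_{\lambda_d}(x)\big)=\sum\det(\zeta_{n_1},\dots,\zeta_{n_d})\,e^{(\zeta_{n_1}+\dots+\zeta_{n_d})\cdot x},
\]
where $n_i$ runs over the $i$-th group. The coefficients are nonzero multiples of Vandermonde determinants. The exponents are distinct, because the first $d$ power sums determine the set $\{n_1,\dots,n_d\}$. So this analytic function vanishes only on a null set.
\end{proof}

\subsection{The Proof}\label{a:lowerproof}

\begin{proof}[Proof of the Lower Bounds]
Suppose that networks $\hat f_n$ of width at most $W$ converge to $f_\star$. Write $\hat f_n=\Gamma_n\circ\Phi_n$, where $\Phi_n:\R^d\to\R^W$ is the first layer, padded with zeros if necessary.

\medskip\noindent\textbf{Step 1 -- What the First Layer Loses.}
Let $0\le\mu\le W$. For a first layer $\Phi$, we look for a subspace $V$ of dimension $\mu+1$ and a unit vector $v$ such that, for all $x\in\R^d$, $\xi\in V$ and $t\in\R$,
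\begin{equation}\label{eq:blind}
\Phi(x+\xi+tv)-\Phi(x+tv)=\Phi(x+\xi)-\Phi(x)\in\R^\mu\times\{0\}.
\end{equation}

For a Res-KAN layer~\eqref{eq:layer}, these exist if $W<d$ and $2W<d+\mu$. Take $v$ orthogonal to $a_1,\dots,a_W$, so that $\Phi(x+tv)=\Phi(x)+tGv$. Take $V$ inside
\[
\{\xi:\ \xi_i=a_i\cdot\xi=0\text{ for all }\mu<i\le W\},
\]
which has dimension at least $d-2(W-\mu)\ge\mu+1$.

For an edge KAN layer, they exist if $\mu=W\le d-2$. Take $V$ to be the span of the first $W+1$ coordinate vectors, and $v$ to be the last coordinate vector.

Suppose now that~\eqref{eq:blind} holds for each $\Phi_n$, with $V_n$ and $v_n$. Passing to a subsequence, $v_n\to v$. By Lemma~\ref{lem:delay}, there are a ball $B(x_0,4\varepsilon)\subset\Omega$ and $t_1,\dots,t_d\in(-\varepsilon,\varepsilon)$ such that the vectors $\nabla f_\star(x_0+t_lv)$ are independent. Put $F_n(x)=(f_\star(x+t_lv_n))_{l=1}^d$. Near $x_0$ and for large $n$, the Jacobian of $F_n$ is close to a fixed invertible matrix. So there are $c>0$ and $0<\varrho<\varepsilon$ such that, for large $n$,
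\begin{equation}\label{eq:inj}
|F_n(x)-F_n(x')|\ge c|x-x'|\qquad(x,x'\in B(x_0,2\varrho)).
\end{equation}

\noindent\textbf{Step 2 -- Theorems~\ref{thm:res} and~\ref{thm:kan}.}
For Res-KANs, suppose that $W<\min\{d,\lceil d/2\rceil+j\}$, and take $\mu=\min\{W,2j\}$. Then $2W<d+\mu$. For edge KANs, suppose that $W\le2j\le d-2$, and take $\mu=W$. In both cases Step 1 applies, and the complex $\Sigma$ of Lemma~\ref{lem:vkf} has dimension at most $j$.

Let $\Sigma_n$ be the image of $\varrho\Sigma$ under a linear isometry from $\R^{\mu+1}$ onto $V_n$. The sets $\bigcup_l(\Sigma_n+t_lv_n)$ satisfy the hypothesis of Lemma~\ref{lem:chain}, with $B=B(x_0,\varrho)$ and with $A$ independent of $n$. Hence there are $x_n\in B$ with
\[
\varepsilon_n:=\max_l\ \sup_{x\in x_n+\Sigma_n}\big|(\hat f_n-f_\star)(x+t_lv_n)\big|\to0.
\]
By Lemma~\ref{lem:vkf}, the first $\mu$ components of $\Phi_n$ agree at two points $x,x'\in x_n+\Sigma_n$ with $|x-x'|\ge\varrho\delta$. Since $x'-x\in V_n$, \eqref{eq:blind} gives $\Phi_n(x+tv_n)=\Phi_n(x'+tv_n)$ for all $t$. The same then holds for $\hat f_n$. By~\eqref{eq:inj},
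\[
c\varrho\delta\le|F_n(x)-F_n(x')|\le2\sqrt d\,\varepsilon_n\to0,
\]
a contradiction. Plain networks are treated in Step 4.

\medskip\noindent\textbf{Step 3 -- The Case $\alpha>1$.}
Suppose that $W<d$ for Res-KANs, or that $W\le d-2$ for edge KANs. Step 1 applies with $\mu=W$. For almost every $x\in B(x_0,\varrho)$, the map $\Phi_n$ is differentiable at $x$ and $\hat f_n$ is differentiable at each $x+t_lv_n$. Since $\dim V_n>W$, some unit vector $\xi\in V_n$ has $\partial_\xi\Phi_n(x)=0$. The map $\Gamma_n$ is locally Lipschitz, so~\eqref{eq:blind} gives $\partial_\xi\hat f_n(x+t_lv_n)=0$ for all $l$. By~\eqref{eq:inj},
\[
c\le|\partial_\xi F_n(x)|\le\sum_l\big|\nabla(f_\star-\hat f_n)(x+t_lv_n)\big|.
\]
Integrating over $x$ contradicts convergence in $W^{1,1}(\Omega)$.

\medskip\noindent\textbf{Step 4 -- No Gate, or Bounded Degree.}
Now let $W<d$, and assume only that $\hat f_n\to f_\star$ in $L^1(\Omega)$. Suppose that the $\hat f_n$ are plain, or are Res-KANs with a fixed $I$. Choose unit vectors $v_n$ orthogonal to the first-layer weights $a_1,\dots,a_W$. We construct a ball $B\subset\Omega$ and nonzero polynomial vector fields $X_n$ of bounded degree with
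\[
\operatorname{div}X_n=0,\qquad\partial_{v_n}X_n=0,\qquad D\Phi_n\,X_n=0\ \text{ a.e.\ on }B.
\]

For plain networks take $X_n=v_n$. For fixed $I$, the map $\Phi_n$ is polynomial of bounded degree on each cell of an arrangement of at most $W(I+2)$ hyperplanes. Along a subsequence, one ball $B$ avoids all of these hyperplanes. On $B$, choose as many components of $\Phi_n$ as possible with generically independent gradients. Complete them by coordinate functions to $d-1$ functions with generically independent gradients, and let $X_n$ be the cross product of these gradients. Such a product is divergence-free. It is orthogonal to every row of $D\Phi_n$, by maximality. It is invariant along $v_n$ because $D\Phi_n$ is.

Normalize $X_n$ and pass to a subsequence, so that $X_n\to X\ne0$ and $v_n\to v$. Since $\hat f_n$ is Lipschitz on $B$ and $X_n\cdot\nabla\hat f_n=0$ almost everywhere, $\int\hat f_n\,X_n\cdot\nabla\chi=0$ for all $\chi\in C_c^\infty(B)$. In the limit, $X\cdot\nabla f_\star=0$ on $B$ and $\partial_vX=0$. So $X(x)$ is orthogonal to $\nabla f_\star(x+tv)$ for all small $t$. Lemma~\ref{lem:delay} forces $X=0$, a contradiction.
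\end{proof}

\end{document}
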